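# Almost Sure Identification of Stochastic Differential Equations from One Marginal Flow, with Sharp Bayes Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When drift and diffusion depend on time, infinitely many stochastic differential equations share the same marginal laws. The kernel method of Bonalli and Rudi, which learns from snapshots, accordingly guarantees only that the marginals are reproduced. We prove that this ambiguity has probability zero under the Gaussian prior attached to a Sobolev kernel. For almost every draw, one marginal flow determines the diffusion matrix and the whole drift, rotational part included. With $N$ samples at each of $M$ times, we find the exact order of the Bayes risk, for the diffusion in every dimension $n\ge2$ and for the drift when $2\le n\le5$. The rates are polynomial, and they deteriorate as the prior becomes smoother.

## 1. Introduction

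Let $p(t,\cdot)$ be the density at time $t\in[0,T]$ of the solution in $\mathbb R^n$, $n\geq2$, of
$$
\mathrm dX_t=b(t,X_t)\,\mathrm dt+\sqrt{a(t,X_t)}\,\mathrm dW_t .
$$
From independent samples of these densities, Bonalli and Rudi [3] learn coefficients whose marginal flow is close to $p$. They fit the Fokker–Planck equation under a Sobolev penalty, and they close by asking for guarantees in norms stronger than a comparison of laws.

No such guarantee holds uniformly for the coefficients. If $\operatorname{div}V=0$, the drifts $b$ and $b+V/p$ generate the same flow, and the diffusion has a similar freedom. A Sobolev penalty, however, also defines a Gaussian prior, and hence a notion of typical equation. We ask: *is a typical equation determined by its marginals?*

One would expect not, since $p$ is a single function of $(t,x)$ while $(a,b)$ consists of $n(n+3)/2$ such functions. We show that the answer is yes.

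### 1.1. Related Work

The ambiguity was emphasized by Weinreb et al. [19], and Duffield [6] describes all equations with a given flow. Nguyen and Malysheva [16] show that, under mild conditions, every flow is explained by a curl-free time-dependent drift.

The positive results known to us restrict the model or enlarge the experiment. They assume a gradient drift [14], linear autonomous dynamics [9], or several initial laws [5]. Yu and Li [21] recently identified general *autonomous* coefficients for a comeager set of initial densities. For time-dependent dynamics, Yi, Balakrishnan and Mena [20] obtain minimax rates for one representative, the velocity of least kinetic energy. Posterior consistency in related inverse problems is likewise derived from an injective forward map [4, 8]. Here both coefficients depend on time, there is one arbitrary initial law, and the forward map has infinite-dimensional fibres.

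We borrow two ideas. The first is that fine-scale statistics of a single realization reveal the symbol of an operator. This underlies estimation for stochastic PDEs [1, 10] and scattering by random potentials [13]. In our problem there is no external noise: the unknown coefficients act as their own probe. The second is the van Trees inequality [7], which we apply along nonlinear vector fields on the Gaussian space.

### 1.2. Outline and Contributions

We perturb a smooth equation by a Gaussian field $(A,B)$ whose reproducing kernel Hilbert space is $H^s$. The argument has two parts.

**A. Reading the coefficients from the fine structure of the flow.** Heuristically, near a given point and at a high frequency $(\tau,\xi)$,
$$
\widehat p(\tau,\xi)\approx-\frac{p\;\xi^\top\widehat A(\tau,\xi)\,\xi}{2i(\tau+b\cdot\xi)+\xi^\top a\,\xi}.
$$
The local power spectrum of $p$ thus contains a line whose width gives $a$ and whose shift gives $b$. We prove a precise version of this formula and turn it into an estimator.

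**B. Showing that nothing more can be learned.** We move the coefficients in directions that leave $p$ unchanged and bound how strongly the prior detects the motion. For the drift, the sharp bound comes from hiding most of the motion in a rotation of the Gaussian space.

**Meta-Theorem.** *Let $s\ge4(n+1)$ and $\nu=s-(n+1)/2$. Almost surely, $p$ determines $(a,b)$. If the observation times are dense enough, the optimal root mean square errors under the prior have orders*
$$
(MN)^{-\frac{(n+1)\nu}{4s^2}}\ \text{ for } a,\qquad (MN)^{-\frac{n\nu}{8s^2}}\ \text{ for } b .
$$
*For the drift in dimension $n\ge6$, we prove only the upper bound.*

### 1.3. Paper Organization

Section 2 defines the prior, and Section 3 computes the local spectrum. Section 4 proves identification and the upper bounds, and Section 5 proves the lower bounds. Section 6 concludes. Two parabolic lemmas are proved in Appendix A.

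## 2. Notation and Preliminary Results

Set $d=n+1$, $z=(t,x)$, $\zeta=(\tau,\xi)$ and $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. The operators $\nabla$, $\operatorname{div}$, $\partial_i$ act on $x$, while $\partial^\gamma$ acts on $z$. Repeated indices are summed. We fix an integer $s\ge4d$ and put
$$
\nu=s-d/2,\qquad \mu=s-d\ge3d .
$$
Coefficients $c=(a,b)$ take values in $\mathcal E=\mathrm{Sym}(n)\times\mathbb R^n$, with its Frobenius–Euclidean norm. With $\mathcal D(F,f)=\frac12\partial_{ij}F_{ij}-\partial_if_i$, the flow solves
$$
\partial_tp=\mathcal D(cp),\qquad p(0,\cdot)=p_0 ,
$$
where $p_0$ is any fixed probability density. Let $Q=(0,T)\times\{|x|<R_*\}$. We choose units so that $\overline Q\subset(-\pi,\pi)^d$, and we use Fourier series on $\mathbb T^d$ for functions supported in $Q$. A *cutoff* is a non-negative element of $C_c^\infty(Q)$.

**(A)** The background $c_0=(a_0,b_0)$ is smooth, equals $(\alpha I,0)$ for $|x|\ge R_*$, and satisfies $a_0\succeq\alpha I$, where $\alpha>0$. The function $\chi$ is a cutoff, and $a_0\succ\alpha I$ on its support.

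Let $g_\zeta$ be standard complex Gaussian vectors over $\mathcal E$, independent except for $g_{-\zeta}=\overline{g_\zeta}$. Define
$$
G=(A,B)=\sum_{\zeta\in\mathbb Z^d}\langle\zeta\rangle^{-s}g_\zeta e^{i\zeta\cdot z},\qquad c=c_0+\chi G .
$$
The Cameron–Martin space of $G$ is $H=H^s(\mathbb T^d;\mathcal E)$. Its restriction to $Q$ is the Sobolev space used in [3].

**Definition 2.1.** The prior $\Pi$ is the law of $G$ conditioned on $a\succeq\alpha I$. The *drift-only prior* is the law of $(0,B)$. The latter does not need the strict inequality in (A), so it allows $a\equiv\alpha I$.

Let $P_\lambda$ project on the frequencies $|\zeta|\le\lambda$. Put $\Delta_0=P_1$, $\Delta_j=P_{2^j}-P_{2^{j-1}}$, and
$$
\|f\|_*=\sup_{j\ge0}2^{j\nu}\|\Delta_jf\|_2,\qquad \|f\|_{j,\lambda}=\sum_{|\gamma|\le j}\lambda^{-|\gamma|}\|\partial^\gamma f\|_2 .
$$
The first is the norm of the Besov space $B^\nu_{2,\infty}$. This space is stable under composition with smooth functions, and $\|fg\|_*\lesssim\|f\|_\infty\|g\|_*+\|f\|_*\|g\|_\infty$ [18].

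The variables $2^{2j\nu}\|\Delta_jG\|_2^2$ have bounded means and variances $O(2^{-jd})$, so $\|G\|_*<\infty$ almost surely. Let
$$
\mathcal G_R=\{G:\ a\succeq\alpha I,\ \|G\|_*\le R\},
$$
and let $\Pi_R$ be the law of $G$ conditioned on $\mathcal G_R$. The symbol $\mathbb E$ always refers to the unconditioned Gaussian law. Implicit constants may depend on $R$, on the fixed objects above, and on fixed test functions and orders of differentiation.

## 3. The Fokker–Planck Equation with Random Coefficients

### 3.1. Linearization around the low frequencies

For $W$ supported in $\operatorname{supp}\chi$, consider on $[0,T]\times\mathbb R^n$ the equation
$$
\partial_ty=\mathcal D(cy+W),\qquad y(0,\cdot)=0. \tag{3.1}
$$

**Lemma 3.1.** *Let $\lambda\geq1$. Suppose that $a\succeq\alpha I/2$, that $c$ is bounded in $C^2$, and that $|\partial^\gamma c|\lesssim\lambda^{|\gamma|}$ for $|\gamma|\le j$. Then $\|y\|_{j,\lambda}\lesssim\|W\|_{j,\lambda}$. If $\nabla c$ obeys the same derivative bounds and $W=(0,f)$, then also $\|\nabla y\|_{j,\lambda}\lesssim\|f\|_{j,\lambda}$.*

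Let $\Omega$ be a large frequency and $\Lambda=\Omega^{1/3}$. Split $G$ into $\bar G=P_\Lambda G$ and $G'=(A',B')=G-\bar G$. Let $\bar c$ and $\bar p$ be the coefficients and flow of $\bar G$. Let $\bar Sg$ solve (3.1) with coefficients $\bar c$ and $W=\chi\bar pg$, and set
$$
u=\bar SG',\qquad r=p-\bar p-u .
$$
With $\bar\rho=\chi\bar p$, the weak form of the equation for $u$ is
$$
-\big\langle u,(\partial_t+\tfrac12\bar a:\nabla^2+\bar b\cdot\nabla)\varphi\big\rangle=\big\langle\bar\rho\,G',(\tfrac12\nabla^2\varphi,\nabla\varphi)\big\rangle,\qquad\varphi\in C_c^\infty(Q). \tag{3.2}
$$

Call $f$ a *tail of size $\eta$* if $f=\sum_{\lambda=\Lambda,2\Lambda,4\Lambda,\dots}f_\lambda$, where $\|f_\lambda\|_{j,\lambda}\lesssim\eta\lambda^{-\nu}$ for every $j$. Dyadic summation and the Sobolev inequality $\|f\|_\infty\lesssim\lambda^{d/2}\|f\|_{d,\lambda}$ give
$$
\|f\|_*\lesssim\eta,\qquad\|f\|_2\lesssim\eta\Lambda^{-\nu},\qquad\|f\|_{C^j}\lesssim\eta\Lambda^{j-\mu}\quad(j<\mu). \tag{3.3}
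$$

**Lemma 3.2.** *Let $G\in\mathcal G_R$ and let $\kappa$ be a cutoff. On compact subsets of $(0,T]\times\mathbb R^n$, the flows $p$ and $\bar p$ lie between positive constants. Moreover:*

1. *$|\partial^\gamma\bar c|+|\partial^\gamma(\kappa\bar p)|\lesssim\Lambda^{(|\gamma|-3d+1)_+}$, $\ \|\kappa\bar p\|_{H^s}\lesssim\Lambda^{d/2}$, and $\|\kappa p\|_*\lesssim1$.*
2. *$G'$, $\kappa(p-\bar p)$ and $\kappa u$ are tails of size $1$, and $\kappa r$ is a tail of size $\Lambda^{-\mu}$.*
3. *If $P_\Lambda g=0$, then $\|g\|_{s,\Lambda}+\|\kappa\bar Sg\|_{s,\Lambda}\lesssim\Lambda^{-s}\|g\|_H$.*

We write $\mathbb E'$ for the Gaussian expectation over $G'$, with $\bar G\in P_\Lambda\mathcal G_R$ frozen. A uniform bound on $\mathbb E'$ of a non-negative variable also bounds its expectation on $\mathcal G_R$. The standard deviation of a linear functional of $G'$ is its norm on $(1-P_\Lambda)H$.

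### 3.2. The local spectrum

Let $\mathcal S_0$ be the space of real Schwartz functions $\phi$ on $\mathbb R^d$ whose transform $\widehat\phi(\zeta)=\int\phi\, e^{-i\zeta\cdot z}\,\mathrm dz$ has compact support in $\{\tau\ne0,\ \xi\ne0\}$. Take $\beta\in\{1,2\}$ and $\epsilon\asymp\Omega^{-1/\beta}$, write $z'_\epsilon=(\epsilon^\beta t',\epsilon x')$, and define
$$
[f](z)=[f,\phi](z)=\epsilon^{(n+\beta)/2-\beta s}\int f(z+z'_\epsilon)\,\phi(z')\,\mathrm dz' .
$$
Here $G'$ is extended periodically, and functions supported in $Q$ are extended by zero. Put $\rho=\chi p$ and $q=\frac12\xi^\top a\xi$.

**Proposition 3.3.** *Let $G\in\mathcal G_R$ and $Y=[\kappa u]$. The following statements hold uniformly on compact subsets of the interior of $\{\kappa=1\}$.*

*(a) $[\kappa p]=Y+O(\Omega^{-d/2})$.*

*(b) Under $\mathbb E'$, the field $Y$ is centered Gaussian, and its covariance operator on $L^2$ has norm $O(\epsilon^{n+\beta})$.*

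*(c) $\mathbb E'Y^2=\sum_{j<2d}\epsilon^j\bar F_j+O(\Omega^{-d/2})$. Here $\bar F_j(z)$ is a smooth function $F_j$, independent of $\epsilon$, of the derivatives of $(\bar c,\bar\rho)$ at $z$ of order less than $2d$. For $\beta=1$,*
$$
F_0=\int\frac{\rho^2|\xi|^4}{4|\zeta|^{2s}q^2}\,|\widehat\phi|^2\,\mathrm d\zeta. \tag{3.4}
$$
*For $\beta=2$, with $\Sigma=\dfrac{\rho^2|\xi|^4}{4|\tau|^{2s}(\tau^2+q^2)}$ and a known smooth function $\Xi_\phi$,*
$$
F_0=\int\Sigma\,|\widehat\phi|^2\,\mathrm d\zeta,\qquad F_1=\Xi_\phi(a,\nabla a,\rho,\nabla\rho)-\int\frac{2\tau\,b\cdot\xi}{\tau^2+q^2}\,\Sigma\,|\widehat\phi|^2\,\mathrm d\zeta. \tag{3.5}
$$

By (3.3), evaluating $F_0$ and $F_1$ at $(c,\rho)$ instead of $(\bar c,\bar\rho)$ changes them by $O(\Lambda^{1-\mu})=O(\Omega^{-d/2})$. We do so in Section 4.

*Proof.* **1) Statements (a) and (b).** For every $j$, the function $\phi$ is the $j$-th time derivative of an element of $\mathcal S_0$. Integration by parts, followed by the Cauchy–Schwarz or Young inequality, gives
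$$
\|[f]\|_\infty\lesssim\Omega^{s-j}\|\partial_t^jf\|_2,\qquad\|[f]\|_2\lesssim\epsilon^{(n+\beta)/2}\|\partial_t^sf\|_2. \tag{3.6}
$$
Hence $|[\kappa\bar p]|\lesssim\Omega^s(\Lambda/\Omega)^j$ for every $j$. Taking $j=0$ or $j=s$ for each piece of the tail $\kappa r$, we also get
$$
|[\kappa r]|\lesssim\Lambda^{-\mu}\sum_\lambda\min(\Omega,\lambda)^s\lambda^{-\nu}\lesssim\Lambda^{-\mu}\Omega^{d/2}\le\Omega^{-d/2}.
$$
This proves (a). The second bound in (3.6) and Lemma 3.2(3) prove (b).

**2) A parametrix.** Fix $z$, and replace $\bar a,\bar b$ by their Taylor polynomials of degree $2d-1$ at $z$. In the variable $z'$, the operator on the left of (3.2), multiplied by $\epsilon^2$, becomes a finite sum $\sum_j\epsilon^jL_j$. The $L_j$ have polynomial coefficients. For $\beta=1$ we have $L_0=\frac12\bar a(z):\nabla^2$. For $\beta=2$,
$$
L_0=\partial_t+\tfrac12\bar a(z):\nabla^2,\qquad L_1=\tfrac12\big(x'\cdot\nabla\bar a(z)\big):\nabla^2+\bar b(z)\cdot\nabla .
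$$
Every $L_j$ preserves $\mathcal S_0$, and $L_0$ is invertible on it. Set
$$
\psi_0=-L_0^{-1}\phi,\qquad\psi_j=-L_0^{-1}\sum_{i=1}^jL_i\psi_{j-i},\qquad\psi=\sum_{j<2d}\epsilon^j\psi_j .
$$
Multiply $(\frac12\nabla^2\psi,\epsilon\nabla\psi)$ by the Taylor polynomial of $\bar\rho$, discard the powers $\epsilon^j$ with $j\ge2d$, and call the result $\Theta=\sum_{j<2d}\epsilon^j\Theta_j$. Testing (3.2) with $\epsilon^2\kappa$ times the rescaled $\psi$ gives
$$
Y(z)=[G',\Theta](z)+\text{error terms}.
$$

**3) The error terms.** Each has the form $[\omega f,\psi^*](z)$. Here $f$ is a component of $G'$ or a cutoff times $u$, and $\psi^*\in\mathcal S_0$ has bounded seminorms and Fourier support in that of $\phi$. The multiplier $\omega$ either carries a factor $\epsilon^{2d}$ or vanishes to order $2d$ at $z$. The second case covers the Taylor remainders and the derivatives of $\kappa$. Lemma 3.2(1) and $\epsilon\le1/\Lambda$ yield
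$$
|\partial_t^j\omega(z+z'_\epsilon)|\lesssim\Lambda^{j-2d}\langle z'\rangle^{2d}.
$$
If $G'$ is replaced by a unit vector of $(1-P_\Lambda)H$, then $\|\partial_t^jf\|_2\lesssim\Lambda^{j-s}$ for $j\le s$, by Lemma 3.2(3). Integrating by parts $s$ times, as in (3.6), and using Leibniz's rule bounds the term by $C\Lambda^{-2d}$. The decay of $\psi^*$ absorbs the polynomial weight and the sum over periods. Each error therefore has standard deviation $O(\Lambda^{-2d})=O(\Omega^{-2d/3})$.

**4) The variance.** Only frequencies with $|\tau|\asymp\Omega$ enter $[G',\Theta]$. By Poisson summation, its variance is
$$
\int\big(\epsilon^{2\beta}+\tau^2+\epsilon^{2\beta-2}|\xi|^2\big)^{-s}\,|\widehat\Theta|^2\,\mathrm d\zeta ,
$$
up to an error smaller than any power of $\epsilon$. Expanding in $\epsilon$ gives the expansion in (c).

To compute the coefficients, drop the bars. We have $\widehat\Theta_0=(-\frac12\rho\,\xi\xi^\top\widehat\psi_0,0)$, with $\widehat\psi_0=\widehat\phi/q$ for $\beta=1$ and $\widehat\psi_0=\widehat\phi/(q-i\tau)$ for $\beta=2$. This gives $F_0$. For $\beta=2$,
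$$
F_1=2\operatorname{Re}\int|\tau|^{-2s}\,\widehat\Theta_1\cdot\overline{\widehat\Theta_0}\,\mathrm d\zeta .
$$
The drift enters only through the term $i(b\cdot\xi)\widehat\psi_0/(q-i\tau)$ of $\widehat\psi_1$. Formula (3.5) follows, with $\Xi_\phi$ the value of $F_1$ at $b=0$. ∎

## 4. Learning the Coefficients

### 4.1. Identification from the exact flow

**Theorem 4.1.** *Under $\Pi$, and also under the drift-only prior, there is a Borel set of full measure on which $p$ determines $(a,b)$, and hence the law of the process on path space.*

*On every open set $O\subset\{\chi>0\}$, the coefficients are computed from $p|_O$. The procedure uses $s$ and the type of prior, but not $c_0$, $\chi$ or $p_0$.*

*Proof.* **1) The prior $\Pi$.** Take $\beta=2$, $\epsilon=2^{-j}$ and $\Omega=\epsilon^{-2}$. Let $f\in C_c^\infty(O)$, and let $\kappa\in C_c^\infty(O)$ equal one near its support. If $C$ is the covariance operator of $Y$ on $L^2(\operatorname{supp}f)$, then
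$$
\mathrm{Var}'\int fY^2\le2\|f\|_\infty^2\,\|C\|\operatorname{tr}C. \tag{4.1}
$$
The right side is $O(\epsilon^{n+2})$. Since $n\ge2$, Proposition 3.3 gives
$$
\mathbb E\,\mathbf 1_{\mathcal G_R}\Big|\int f\big([\kappa p]^2-F_0-\epsilon F_1\big)\Big|^2\lesssim\epsilon^4 . \tag{4.2}
$$
Divide by $\epsilon^2$, sum over $j$, and let $R\to\infty$. Almost surely, along $\epsilon=2^{-j}$,
$$
\int f\,[\kappa p]^2=\int fF_0+\epsilon\int fF_1+o(\epsilon).
$$

Impose this for countably many bumps $f$ shrinking to the rational points, and countably many $\phi$ with $|\widehat\phi|^2$ concentrating at the rational pairs $\pm\zeta$. By continuity, $p|_O$ determines $\Sigma(z,\zeta)$. Now
$$
\frac{|\xi|^4}{4|\tau|^{2s}\,\Sigma}=\frac{\tau^2+q^2}{\rho^2}
$$
is affine in $\tau^2$. Its two coefficients give $\rho$ and $q$, hence $a$. The term $\Xi_\phi$ is then known, and (3.5) gives $b\cdot\xi$ for every $\xi$. Outside $\{\chi>0\}$ we have $c=c_0$.

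**2) The drift-only prior.** Only the second component of $\Theta$ now contributes, and it carries a factor $\epsilon$. Thus $\mathbb E'Y^2\lesssim\epsilon^2$. Step 4 of the previous proof expands $\epsilon^{-2}\mathbb E'Y^2$ as in (3.5), with $|\xi|^2$ in place of $|\xi|^4/4$ and a different $\Xi_\phi$. The errors in (a) and in Step 3 are $O(\epsilon^3)$, so they change $\epsilon^{-2}[\kappa p]^2$ by $O(\epsilon^2)$ in mean square norm.

Finally, write $\phi$ as a spatial divergence and use the last claim of Lemma 3.1. This improves the bound in (b) to $\epsilon^{n+4}$. So (4.2) holds for $\epsilon^{-2}[\kappa p]^2$, and we conclude as before. ∎

**Remark 4.2.** Let $V$ be smooth, divergence free and compactly supported in $\{\chi>0\}$. Then $(a,b+V/p)$ has the same flow as $(a,b)$ and, by Lemma 3.2, the same Besov regularity. Every fibre of $c\mapsto p$ therefore contains an infinite-dimensional affine space, yet a set of full measure meets each fibre at most once. This is an analogue of Katok's paradoxical foliation [15].

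### 4.2. Estimation from snapshots

**(B)** Given $G$, we observe $N\ge2$ samples of $p(t_\ell,\cdot)$ at each of the times $t_\ell=(\ell-1)\Delta t$, where $\Delta t=T/(M-1)$ and $\ell\le M$. All samples are independent, and $M\ge(MN)^{1/s}$. Errors are measured on a closed cube $D$ near which $\chi=1$.

The design of [3] meets this condition on $M$ for large samples when $s$ is the Sobolev index used there. From now on,
$$
\Omega=(MN)^{1/(2s)},\qquad J_1=\Omega^d,\qquad J_2=\Omega^{n/2},\qquad h_\beta=J_\beta^{-1/(2s)} .
$$
In particular, $M\ge\Omega^2$.

**Theorem 4.3.** *Under (A) and (B), for every $R$ there are estimators such that*
$$
\mathbb E\,\mathbf 1_{\mathcal G_R}\|\widehat a-a\|_{L^2(D)}^2\lesssim h_1^{2\nu},\qquad\mathbb E\,\mathbf 1_{\mathcal G_R}\|\widehat b-b\|_{L^2(D)}^2\lesssim h_2^{2\nu}.
$$

*Proof.* Errors below are in mean square on $\mathcal G_R$. Preliminary estimators are built on cubes slightly larger than $D$, and are truncated to the ranges given by Lemma 3.2.

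**1) Empirical transforms.** Split each snapshot into two halves, with empirical measures $\widehat\mu_{\ell,1}$ and $\widehat\mu_{\ell,2}$. Define $\widehat Y_i$ by replacing $p\,\mathrm dz$ with $\Delta t\sum_\ell\delta_{t_\ell}\otimes\widehat\mu_{\ell,i}$ in $[\kappa p]$. Given $G$, we have $\widehat Y_i=\widetilde Y+E_i$, where $\widetilde Y$ is a Riemann sum in time and $E_1,E_2$ are independent and centered.

Since $\kappa p$ is bounded in $C^{\mu-1}$, it is uniformly within $O(M^{1-\mu})$ of a function with time frequencies at most $1/\Delta t$. For that function the Riemann sum is exact, by Poisson summation. Hence
$$
\widetilde Y=[\kappa p]+O(\Omega^sM^{1-\mu})=Y+O(\Omega^{-d/2}).
$$
Let $\phi_\epsilon$ be the $L^1$-normalized dilation of $\phi$. Independence and the bound $|\phi_\epsilon*f|^2\lesssim|\phi_\epsilon|*f^2$ give
$$
\mathrm{Var}\langle f,E_i\rangle\lesssim\frac{\Omega^{2s}\epsilon^{n+\beta}}{MN}\,\Delta t\sum_\ell\int|\phi_\epsilon*f|^2(t_\ell,x)\,\mathrm dx\lesssim\epsilon^{n+\beta}\|f\|_2^2 . \tag{4.3}
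$$
The first inequality, with $f$ a Dirac mass, also gives $\mathrm{Var}\,E_i(z)\lesssim1$.

**2) Estimating $F_0$ and $F_1$.** Let $K_h$ be a smooth, compactly supported kernel of order $s$ and bandwidth $h$. At each point,
$$
\mathbb E\,\mathbf 1_{\mathcal G_R}\big|K_h*(\widehat Y_1\widehat Y_2-\mathbb E'Y^2)\big|^2\lesssim\epsilon^{n+\beta}h^{-d}.
$$
Indeed, (4.1) handles $Y^2-\mathbb E'Y^2$. Estimate (4.3), applied conditionally, handles $\widetilde YE_i$ and $E_1E_2$. The term $\widetilde Y^2-Y^2$ contributes $O(\Omega^{-d})=O(\epsilon^{n+\beta})$.

Now use the scales $\epsilon_i=i\Omega^{-1/\beta}$ for $1\le i\le2d$. A Vandermonde system gives weights $w_i=O(\epsilon_1^{1-\beta})$ with $\sum_iw_i\epsilon_i^j=\mathbf 1_{j=\beta-1}$ for $0\le j<2d$. Let $\widehat F$ be the corresponding combination of the products $\widehat Y_1\widehat Y_2$. By Proposition 3.3(c),
$$
\mathbb E\,\mathbf 1_{\mathcal G_R}\big|K_{h_\beta}*(\widehat F-F_{\beta-1})\big|^2\lesssim h_\beta^{-d}/J_\beta=h_\beta^{2\nu}. \tag{4.4}
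$$

**3) The diffusion.** Take $\beta=1$ and write (3.4) as $F_0=p^2\Psi_\phi(a)$. This function is locally bounded in $B^\nu_{2,\infty}$, so its smoothing bias is $O(h_1^\nu)$ in $L^2$. The ordinary kernel estimator $\widehat p$ with bandwidth $h_1$ also has error $O(h_1^\nu)$.

The values of $a$ lie in a compact convex set $\mathcal M$ of positive definite matrices. Let $e_1,\dots,e_n$ be the canonical basis. For each $i\le j$, choose $\phi$ with $|\widehat\phi|^2$ of unit mass and concentrated near $\pm(1,e_i+e_j)$. On $\mathcal M$, the map $\Psi=(\Psi_\phi)_\phi$ is then $C^1$-close to
$$
a\mapsto\Big(C_{ij}\big((e_i+e_j)^\top a(e_i+e_j)\big)^{-2}\Big)_{i\le j},\qquad C_{ij}>0,
$$
and so it is bi-Lipschitz. Let $\widehat a(z)$ minimize over $\mathcal M$ the distance from $\Psi$ to $(K_{h_1}*\widehat F)/\widehat p^{\,2}$. Its error is $O(h_1^\nu)$.

**4) The drift.** The gradients of $K_{h_1}*\widehat a$ and $K_{h_1}*\widehat p$ estimate $\nabla a$ and $\nabla p$ with error $O(h_1^{\nu-1})$. This is $O(h_2^\nu)$, because $2d(\nu-1)\ge n\nu$. The plug-in estimator $\widehat\Xi_\phi$ has the same accuracy.

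Take $\beta=2$ and write (3.5) as $F_1=\Xi_\phi+\ell_\phi(a,p)\cdot b$. The last term is locally bounded in $B^\nu_{2,\infty}$. By (4.4), $K_{h_2}*(\widehat F-\widehat\Xi_\phi)$ estimates it with error $O(h_2^\nu)$. Choose $n$ functions $\phi$ concentrated in frequency near $\pm(1,e_i)$. The matrix with rows $\ell_\phi$ is then uniformly close to an invertible diagonal matrix. Inverting it at $(\widehat a,\widehat p)$ gives $\widehat b$. ∎

## 5. Optimality of the Learning Rates

### 5.1. An information inequality

We first localize the prior. Let $\theta_0$ be smooth, with values in $[0,1]$, equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. Set
$$
\theta(G)=\prod_{j\ge0}\theta_0\big(2^{2j\nu}\|\Delta_jG\|_2^2/\varrho_j^2\big).
$$
Choose $R_0^2\ge4\sup_j\mathbb E\,2^{2j\nu}\|\Delta_jG\|_2^2$. Take $\varrho_j=R_0$ for $j>j_0$, with $j_0$ large, and take the remaining $\varrho_j$ small. Then $\|G\|_\infty$ is small on $\operatorname{supp}\theta$, so $\operatorname{supp}\theta\subset\mathcal G_{R_0}$. Independence of the blocks and Chebyshev's inequality give $\mathbb E\theta^2>0$. The first and second derivatives of $\theta$ in a fixed direction $Z$ satisfy
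$$
|\partial_Z\theta|^2+|\partial_Z^2\theta|\lesssim\Big(\sum_j2^{j\nu}\|\Delta_jZ\|_2\Big)^2\lesssim\|Z\|_H^2. \tag{5.1}
$$

We consider vector fields $Z(G)$ with values in the finite-dimensional space $P_{\Omega^2}H$ that are smooth along this space. Let $\nabla_GZ$ be the corresponding Jacobian, and put
$$
\delta(Z)=\theta\,\big(\langle G,Z\rangle_H-\operatorname{tr}\nabla_GZ\big)-2\partial_Z\theta .
$$
Let $I(Z)$ be the Fisher information of the data in the direction $Z$. A *gauge field* is a field $\Gamma$ supported in $D$ with $\mathcal D(p\Gamma)=0$. Finally, define
$$
\mathcal N_\lambda(f)^2=\sum_\zeta\min\big\{(\lambda+|\zeta|)^s,\ \Omega^{s-1}(\lambda+|\zeta|)\big\}^2\,|\widehat f(\zeta)|^2,\qquad\mathcal N=\mathcal N_1 .
$$
Directly from the weights,
$$
\|P_\Omega f\|_H\lesssim\mathcal N(f)\lesssim\min\{\|f\|_H,\Omega^{d/2}\|f\|_*\},\qquad\mathcal N(e^{ik\cdot z}f)\lesssim\mathcal N(f)+|k|^s\|f\|_2. \tag{5.2}
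$$

**Lemma 5.1.** *(a) Let $\mathbf e\in L^2$. Every estimator $\widehat\vartheta$ of $\vartheta=\langle G,\mathbf e\rangle$ satisfies*
$$
\mathbb E\,\theta^2(\widehat\vartheta-\vartheta)^2\ge\frac{(\mathbb E\,\theta^2\langle Z,\mathbf e\rangle)^2}{\mathbb E[\theta^2I(Z)+\delta(Z)^2]}.
$$

*(b) $\mathbb E\,\delta(Z)^2\lesssim\mathbb E\,\mathbf 1_{\theta>0}\big(\|Z\|_H^2+|\operatorname{tr}[(\nabla_GZ)^2]|\big)$.*

*(c) If $\Gamma$ is a gauge field and $Z=Z_1+P_\Omega(\Gamma-Z_1)$, then $I(Z)\lesssim\mathcal N(\Gamma-Z_1)^2$ on $\mathcal G_{R_0}$.*

*Proof.* We may assume that $\widehat\vartheta$ is bounded. If $\mathcal L$ is the likelihood, integration by parts in $P_{\Omega^2}H$ gives
$$
\mathbb E\,\theta^2\langle Z,\mathbf e\rangle=\mathbb E\big[\theta(\widehat\vartheta-\vartheta)\big(\theta\,\partial_Z\log\mathcal L-\delta(Z)\big)\big].
$$
The score is centered given $G$, so Cauchy–Schwarz proves (a).

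Two further integrations by parts give a weighted form of the Gaussian divergence identity [17]:
$$
\mathbb E\,\delta(Z)^2=\mathbb E\big[\theta^2\big(\|Z\|_H^2+\operatorname{tr}[(\nabla_GZ)^2]\big)+2(\partial_Z\theta)^2-2\theta\,\partial_Z^2\theta\big].
$$
Together with (5.1), this proves (b).

For (c), we have $I(Z)=N\sum_\ell\int(y^2/p)(t_\ell,x)\,\mathrm dx$, where $y=\partial_Zp$. Since $\Gamma$ is a gauge field, $y$ solves (3.1) with $W=\chi p(Z-\Gamma)$. It vanishes near $t=0$.

For $|x|>R_*$, both $y$ and $p$ solve the same heat equation, so $y^2/(p+\eta)$ is a subsolution for every $\eta>0$. Integrate it against a smooth function that vanishes near $\{|x|\le R_*\}$ and equals one for $|x|\ge R_*+1$, and let $\eta\to0$. This gives $\sup_t\int_{|x|\ge R_*+1}y^2/p\lesssim\|y\|_2^2$. On the remaining ball, $p$ is bounded below at the relevant times. Therefore, by Lemma 3.1,
$$
I(Z)\lesssim MN\big(\|y\|_2^2+M^{-2}\|\partial_ty\|_2^2\big)\lesssim\Omega^{2s}\|Z-\Gamma\|_{1,\Omega}^2 .
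$$
Since $Z-\Gamma=-(1-P_\Omega)(\Gamma-Z_1)$, the claim follows. ∎

We use the lemma as follows. Let $J=J_\beta$ and $h=h_\beta$, with $MN$ large. Fix a non-zero cutoff $\kappa$ supported in the interior of $D$, and one coordinate of $\mathcal E$. For $k\in\mathbb Z^d\cap[1/h,2/h]^d$, let $\mathbf e_k$ equal $\kappa\cos(k\cdot z)$ in that coordinate and zero in the others. Suppose that for each $k$ there is a field $Z$ with
$$
\langle Z,\mathbf e_k\rangle\gtrsim1\ \text{ on }\operatorname{supp}\theta,\qquad\mathbb E[\theta^2I(Z)+\delta(Z)^2]\lesssim J. \tag{5.3}
$$
Summing (a) over $k$ and using Bessel's inequality, the squared $L^2(D)$ risk for that coordinate is at least of order $h^{-d}/J=h^{2\nu}$.

Traces do not depend on the inner product, so we may also use
$$
|\operatorname{tr}[(\nabla_GZ)^2]|\le\operatorname{rank}(\nabla_GZ)\,\|\nabla_GZ\|_{L^2\to L^2}^2. \tag{5.4}
$$
Below, $k_1$ is the component of $k$ dual to $x_1$.

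### 5.2. The diffusion

**Proposition 5.2.** *Condition (5.3) holds for the coordinate $a_{22}$ with $J=J_1$.*

*Proof.* Let $\Phi=-k_1^{-2}\kappa\cos(k\cdot z)$. Let $V$ be the symmetric matrix with $V_{11}=\partial_2^2\Phi$, $V_{22}=\partial_1^2\Phi$, $V_{12}=-\partial_1\partial_2\Phi$ and all other entries zero. Then $\partial_{ij}V_{ij}=0$, so $\Gamma=(V/p,0)$ is a gauge field. Take $Z=P_\Omega\Gamma$.

By (5.2) and Lemma 3.2, $\mathcal N(\Gamma)^2\lesssim\Omega^d+h^{-2s}\lesssim J$. By Lemma 3.1, $\nabla_GZ$ is bounded on $L^2$, and its rank is $O(\Omega^d)$. Lemma 5.1 and (5.4) give the second part of (5.3). The first part holds because
$$
\langle Z,\mathbf e_k\rangle=\int\kappa^2\cos^2(k\cdot z)/p+o(1). \qquad∎
$$

### 5.3. The drift

The same construction for the drift gives only the bound $\Omega^d$, because of the roughness of $V/p$. We use the smoother perturbation $V/\bar p$ instead. Its effect on the flow is compensated mostly by rotating the high frequencies of $A$.

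**Proposition 5.3.** *If $n\le5$, condition (5.3) holds for the coordinate $b_2$ with $J=J_2$.*

*Proof.* We have $h^{-1}\le\Omega^{1/16}$, so $h^{-2}\le\Lambda$. Also $\Lambda^d\le J$. Put
$$
\Phi=k_1^{-1}\kappa\sin(k\cdot z),\qquad V=(-\partial_2\Phi,\partial_1\Phi,0,\dots,0),\qquad v=V/\bar p .
$$
Let $\kappa_1$ be a cutoff supported in $D$ and equal to one near $\operatorname{supp}\kappa$.

**1) Spectral bounds.** Call $f$ *slow* if $|\widehat f(\eta)|\lesssim\langle\eta\rangle^{-d-2}(1+|\eta|/\Lambda)^{-j}$ for every $j$. By Lemma 3.2(1), a cutoff times a smooth function of $\bar c$, $\bar p$ and their derivatives up to order two is slow. Set
$$
\Omega_\xi=\Omega+|\xi|^2,\qquad\sigma_\xi=\frac{\kappa_1}{\Omega+\frac12\xi^\top\bar a\xi}.
$$
The functions $\Omega_\xi\partial^\gamma\sigma_\xi$ for $|\gamma|\le2$, and $\Omega_\xi\nabla_\xi(\xi\sigma_\xi)$, are slow uniformly in $\xi$.

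Write $f\prec m$ if $(\mathbb E'|\widehat f(\zeta)|^2)^{1/2}\lesssim m(\zeta)(\Lambda+|\zeta|)^{-s}$ for all $\zeta$. This implies
$$
\mathbb E'\mathcal N_\Lambda(f)^2\lesssim\sum_\zeta m(\zeta)^2\min(1,\Omega/|\zeta|)^{2s-2}. \tag{5.5}
$$
By Lemma 3.2(3), $G'\prec1$, and the same holds for any cutoff times $u$. By Minkowski's inequality, multiplication by a slow function preserves the relation $\prec1$. Define a matrix field $w$ and scalar fields $u_1,u_0$ by
$$
\widehat w(\zeta)=\widehat{\sigma_\xi\bar pA'}(\zeta),\qquad u_1=\kappa_1u-\tfrac12\partial_{ij}w_{ij},\qquad u_0=(1-\Delta_x)^{-1}u_1 .
$$
Then $w\prec1/\Omega_\xi$. We claim that
$$
u_1\prec\min\big(1,\langle\xi\rangle^2/|\tau|\big)+|\xi|^2/\Omega,\qquad u_1\prec(\Omega+|\zeta|)/\Omega_\xi. \tag{5.6}
$$

Testing (3.2) with $\kappa_1e^{-i\zeta\cdot z}$ gives $\partial_t(\kappa_1u)\prec\langle\xi\rangle^2$, and hence the first bound. For the second, test with $\sigma_\xi e^{-i\zeta\cdot z}$ and use $\frac12(\xi^\top\bar a\xi)\sigma_\xi=\kappa_1-\Omega\sigma_\xi$. The leading terms on the two sides are $\widehat{\kappa_1u}(\zeta)$ and $-\frac12\xi^\top\widehat w(\zeta)\xi$. Every other term is $O((\Omega+|\zeta|)/\Omega_\xi)$ times a Fourier coefficient of $u$ or $G'$ multiplied by a slow function. This proves (5.6).

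Insert (5.6) in (5.5), using the first bound for $|\xi|\le\sqrt\Omega$ and the second otherwise. The sums over $\tau$ are $O(\langle\xi\rangle^2)$ and $O(\Omega^3|\xi|^{-4})$, respectively. Since $n\le5$,
$$
\mathbb E'\mathcal N_\Lambda(\nabla u_0)^2\lesssim\sum_{|\xi|\le\sqrt\Omega}1+\sum_{|\xi|>\sqrt\Omega}\Omega^3|\xi|^{-6}\lesssim J. \tag{5.7}
$$
In the same way,
$$
\mathbb E'\mathcal N_\Lambda(u_0)^2+\mathbb E'\mathcal N_\Lambda(w)^2\lesssim J\,\Omega^{-1/2}, \tag{5.8}
$$
and the bound for $w$ holds for every field $\prec1/\Omega_\xi$.

**2) An exact gauge field.** On the support of $v$ we have $u=\frac12\partial_{ij}w_{ij}+u_1$. First,
$$
\operatorname{div}(vu_1)=\operatorname{div}\big((v-\Delta_xv)u_0\big)-\partial_{ij}\big(v_i\partial_ju_0-u_0\partial_jv_i\big).
$$
Second, for every test function $\varphi$,
$$
\big\langle\operatorname{div}(v\,\partial_{ij}w_{ij})-\partial_{ij}(v\cdot\nabla w_{ij}),\varphi\big\rangle=\big\langle w_{ij},\operatorname{div}(v\,\partial_{ij}\varphi)-\partial_{ij}(v\cdot\nabla\varphi)\big\rangle .
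$$
The third derivatives of $\varphi$ cancel on the right, and only its first and second derivatives remain. Hence
$$
\operatorname{div}(vu)=\mathcal D(\bar pU),\qquad U=\mathcal TG'+U_2,\qquad\mathcal TG'=(\bar p^{-1}v\cdot\nabla w,\,0),
$$
with $U$ supported in $\operatorname{supp}\kappa$. Each entry of $U_2$ is a finite sum of products of $e^{\pm ik\cdot z}$, a slow function, and one of $\partial_ju_0$, $h^{-2}u_0$, $h^{-2}w_{ij}$. Multiplication by the first two factors is bounded for $\mathcal N_\Lambda$. Since $h^{-4}\le\Omega^{1/4}$, estimates (5.7) and (5.8) give $\mathbb E'\mathcal N(U_2)^2\lesssim J$.

Since $\operatorname{div}V=0$, the field $\Gamma=\big((0,V+vu)+\bar pU\big)/p$ is a gauge field. It decomposes as
$$
\Gamma=(0,v)+U+\Gamma_3,\qquad\Gamma_3=-\frac{(0,v)\,r+U\,(p-\bar p)}p .
$$
By (5.2), Lemma 3.2(1) and the composition estimate in $H^s$, we have $\mathcal N(v)^2\lesssim\Lambda^d+h^{-2s}\lesssim J$.

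Write $U=\mathcal UG'$, where the linear operator $\mathcal U$ depends only on $\bar G$. By Young's inequality and Lemma 3.1, $\mathcal T$ has norm $O(1)$ and $\mathcal U$ has norm $O(\Lambda)$ for each $\|\cdot\|_{j,\lambda}$ with $\lambda\ge\Lambda$. So $U$ is a tail of size $\Lambda$. The product estimate and (3.3) then give $\|\Gamma_3\|_*\lesssim\Lambda^{1-\mu}$, whence $\mathcal N(\Gamma_3)\lesssim1$.

**3) The operator $\mathcal T$ is almost skew-adjoint.** On each entry of $A'$, it acts by the Fourier matrix
$$
\mathcal T_{\zeta\zeta'}=\sum_{\zeta''}\widehat{v/\bar p}\,(\zeta-\zeta'')\cdot i\xi''\;\widehat{\sigma_{\xi''}\bar p}\,(\zeta''-\zeta').
$$
Call a matrix *negligible* if its entries are at most $h^{-1}\Omega_\xi^{-1}\omega(\zeta-\zeta')$, where $\sum_\eta(1+|\eta|/\Lambda)^j\omega(\eta)\lesssim1$ for every $j$. We have
$$
\Omega_\xi/\Omega_{\xi''}\lesssim(1+|\xi-\xi''|/\Lambda)^2,\qquad\sum_\eta|\eta|\,(1+|\eta|/\Lambda)^j\,|\widehat{v/\bar p}(\eta)|\lesssim h^{-1}.
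$$
By the mean value theorem, replacing $\xi''$ with $\xi$ makes a negligible error. What remains is $i\,\widehat{\varsigma_\xi}(\zeta-\zeta')$, where $\varsigma_\xi=(v\cdot\xi)\sigma_\xi$ is real. The adjoint of this matrix in $H$ is
$$
-i\,\widehat{\varsigma_{\xi'}}(\zeta-\zeta')\,\langle\zeta'\rangle^{2s}\langle\zeta\rangle^{-2s}.
$$

Restrict to $|\zeta|,|\zeta'|>\Lambda$. There, adjoints of negligible matrices are negligible, and so is the error from replacing $\xi'$ with $\xi$. The ratio of weights differs from one by at most $C|\zeta-\zeta'|\,|\zeta|^{-1}(1+|\zeta-\zeta'|/\Lambda)^{2s}$. This error is negligible as well, since $\varsigma_\xi$ has size $|\xi|/\Omega_\xi$. So $\mathcal T+\mathcal T^*$ is negligible on these frequencies.

Let $P'=P_{\Omega^2}-P_\Lambda$, and set
$$
Z_1=\tfrac12P'(\mathcal T-\mathcal T^*)P'G,\qquad Z=Z_1+P_\Omega(\Gamma-Z_1).
$$
The operator defining $Z_1$ is skew-adjoint and depends only on $\bar G$, and $P_\Lambda Z_1=0$. Hence $\langle G,Z_1\rangle_H=\operatorname{tr}\nabla_GZ_1=0$. As $Z_1\prec1$, the first bound in (5.1) gives $\mathbb E\,\delta(Z_1)^2\lesssim(\log\Omega)^2$. Moreover,
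$$
\mathcal TG'-Z_1=\tfrac12P'(\mathcal T+\mathcal T^*)P'G+P_\Lambda\mathcal TP'G+(1-P_{\Omega^2})\mathcal TP'G+\mathcal T(1-P_{\Omega^2})G .
$$
The first term is $\prec h^{-1}/\Omega_\xi$, so (5.8) applies to it. The second is $\prec1$ and has $O(\Lambda^d)$ frequencies. The last two have root mean square $H^1$ norm $O(\Omega^{2-2\nu})$, and $\mathcal N\lesssim\Omega^{s-1}\|\cdot\|_{H^1}$. Therefore
$$
\mathbb E'\mathcal N(U-Z_1)^2\lesssim J. \tag{5.9}
$$
With Step 2 and Lemma 5.1(c), this gives $\mathbb E\,\theta^2I(Z)\lesssim J$.

**4) The remaining divergences.** We apply Lemma 5.1(b) to each term of
$$
Z-Z_1=P_\Omega(0,v)+(P_\Omega-P_\Lambda)(U-Z_1)+P_\Lambda U+P_\Omega\Gamma_3 .
$$
Their $H$ norms are controlled by Step 2 and (5.9), so only the traces remain.

The Jacobian of the first term has rank $O(\Lambda^d)$ and bounded $L^2$ norm. By (5.4), its trace term is $O(J)$.

The second term has no low frequencies and is linear in $G'$. Its trace term is at most the squared Hilbert–Schmidt norm of this linear map on $H$. That equals the $\mathbb E'$-mean of its squared $H$ norm, which is $O(J)$ by (5.9).

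For the last two terms, let a dot denote the derivative in a direction $g$ with $\|g\|_2=1$, and put $\bar g=P_\Lambda g$. Lemma 3.1 and the Sobolev inequality give
$$
\|\dot p\|_2+\|\dot{\bar p}\|_2\lesssim1,\qquad|\partial^\gamma\bar g|+|\partial^\gamma\dot{\bar p}|\lesssim\Lambda^{d/2+|\gamma|}.
$$
So the derivative of each slow function in $\mathcal U$ has Fourier coefficients $O(\Lambda^{d/2+2}(1+|\eta|/\Lambda)^{-j})$ for every $j$. Also, $\dot{\bar S}f$ solves (3.1) with $W=\chi(\bar g\,\bar Sf+\dot{\bar p}f)$. Consequently,
$$
\|\dot{\mathcal U}G'\|_2\lesssim\Lambda^{3d/2+3}\|G'\|_2\lesssim1 .
$$
Thus $\|\dot U\|_2\lesssim\Lambda$ in general, and $\|\dot U\|_2\lesssim1$ if $g=\bar g$. Only the latter directions enter the trace term of $P_\Lambda U$, which is therefore $O(\Lambda^d)$.

Finally, $r$ solves (3.1) with coefficients $\bar c$ and $W=\chi G'(p-\bar p)$. So $\dot r$ solves it with
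$$
W=\chi\big(\bar g\,r+(g-\bar g)(p-\bar p)+G'(\dot p-\dot{\bar p})\big),
$$
and $\|\dot r\|_2\lesssim\Lambda^{-\mu}$. The product rule and (3.3) give $\|\dot\Gamma_3\|_2\lesssim\Lambda^{1-\mu}$. The last trace term is thus $O(\Omega^d\Lambda^{2-2\mu})=O(1)$.

This proves the second part of (5.3). For the first part, $Z_1$ has no drift component, while $U$, $\Gamma_3$ and $(1-P_\Omega)v$ tend to zero in $L^2$. Hence $\langle Z,\mathbf e_k\rangle=\int\kappa^2\cos^2(k\cdot z)/\bar p+o(1)$. ∎

We can now gather the results. Let $\mathcal R_a$ be the infimum, over all estimators, of the root mean square $L^2(D)$ error for $a$ when $G\sim\Pi_R$. Define $\mathcal R_b$ likewise.

**Theorem 5.4.** *Assume (A) and (B), and let $R\ge R_0$. For all sufficiently large $MN$,*
$$
\mathcal R_a\asymp(MN)^{-\frac{(n+1)\nu}{4s^2}},\qquad\mathcal R_b\lesssim(MN)^{-\frac{n\nu}{8s^2}} .
$$
*If $2\le n\le5$, the bound on $\mathcal R_b$ is also sharp up to constants. Under the prior $\Pi$, a posterior draw converges to the true coefficients at these rates, in probability under the joint law.*

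*Proof.* The two rates are $h_1^\nu$ and $h_2^\nu$. The risk bounds follow from Theorem 4.3 and Propositions 5.2 and 5.3.

For the last claim, a posterior draw and the truth have the same joint law with the data. Take $R$ so large that $\Pi(\mathcal G_R)$ is close to one. By Markov's inequality, both are then within a constant multiple of the rate from the estimators of Theorem 4.3, with probability close to one. ∎

**Remark 5.5 (On the role of smoothness).** Both exponents decrease with $s$, like $1/s$. Smoothness makes the marginals easier to learn [3], but it weakens the fine structure through which they reveal the dynamics.

## 6. Conclusion and Perspectives

Under a Sobolev–Gaussian prior, one marginal flow almost surely determines a time-dependent stochastic differential equation, and snapshots recover it at polynomial rates. These are average-case statements that rely on the fine-scale randomness of the prior. By Remark 4.2, they have no worst-case counterpart.

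We have not determined the drift rate for $n\ge6$, where the series in (5.7) diverges. We have also not optimized the condition $s\ge4(n+1)$. Finally, our argument says nothing about priors with analytic sample paths, such as the one attached to the Gaussian kernel.

## Appendix A. Proofs of Section 3.1

We use three classical facts about uniformly parabolic equations.

- If the coefficients are bounded and Lipschitz, the backward equation with source $f\in L^2([0,T]\times\mathbb R^n)$ and zero terminal value has a solution with $\|\varphi\|_2+\|\nabla\varphi\|_2+\|\nabla^2\varphi\|_2\lesssim\|f\|_2$ [11].
- If the coefficients are Hölder continuous, the parabolic $C^{2+1/2}$ norm of a solution on a cylinder is controlled by its supremum and by the parabolic $C^{1/2}$ norm of the source on a larger cylinder [12, Chapter IV].
- Divergence-form equations with bounded coefficients have fundamental solutions with two-sided Gaussian bounds [2].

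*Proof of Lemma 3.1.* Testing (3.1) against the backward solution gives $\|y\|_2\lesssim\|W\|_2$. The function $y$ vanishes near $t=0$, and $\partial^\gamma y$ solves (3.1) with source
$$
\partial^\gamma W+\sum_{\gamma'<\gamma}\binom\gamma{\gamma'}\partial^{\gamma-\gamma'}c\;\partial^{\gamma'}y .
$$
Induction on $|\gamma|$ proves the first claim.

If $W=(0,f)$, the energy estimate gives $\|y\|_2+\|\nabla y\|_2\lesssim\|f\|_2$. The operator $\mathcal D$ maps each term of the sum above to the divergence of a field whose norm is at most $C\lambda^{|\gamma-\gamma'|}(\|\partial^{\gamma'}y\|_2+\|\nabla\partial^{\gamma'}y\|_2)$. The same induction proves the second claim. ∎

*Proof of Lemma 3.2.* Let $c_\lambda$ and $p_\lambda$ correspond to $P_\lambda G$, and put $G_\lambda=(P_{2\lambda}-P_\lambda)G$. Then
$$
\|G_\lambda\|_{j,\lambda}\lesssim\lambda^{-\nu},\qquad|\partial^\gamma G_\lambda|\lesssim\lambda^{|\gamma|-\mu}.
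$$
For $\lambda$ above a constant $\lambda_0$, it follows that $a_\lambda\succeq\alpha I/2$ and $\|\partial^\gamma c_\lambda\|_{C^3}\lesssim\lambda^{|\gamma|}$. The Gaussian bounds give the upper and lower bounds on $p$ and $p_\lambda$. Differentiating the equation and applying the interior estimate inductively, we get $|\partial^\gamma p_\lambda|\lesssim\lambda^{|\gamma|}$ on compact subsets of $Q$.

The increment $y_\lambda=p_{2\lambda}-p_\lambda$ solves (3.1) with coefficients $c_{2\lambda}$ and $W=\chi G_\lambda p_\lambda$. By Lemma 3.1,
$$
\|y_\lambda\|_{j,\lambda}\lesssim\lambda^{-\nu},\qquad|\partial^\gamma y_\lambda|\lesssim\lambda^{|\gamma|-\mu}.
$$
The same lemma shows that $p_\lambda-p\to0$ in $L^2$.

Now let $\lambda$ run over $2^{\mathbb Z}\Lambda\cap[\lambda_0,\infty)$. Summing the increments gives (1), and shows that $G'$ and $\kappa(p-\bar p)$ are tails of size one. For $\lambda\ge\Lambda$, Lemma 3.1 gives $\|\bar Sg\|_{j,\lambda}\lesssim\|g\|_{j,\lambda}$. This proves (3) and the claim on $\kappa u$.

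Finally, $r=\sum_{\lambda\ge\Lambda}r_\lambda$, where $r_\lambda=y_\lambda-\bar SG_\lambda$ solves (3.1) with coefficients $\bar c$ and
$$
W=(c_{2\lambda}-\bar c)\,y_\lambda+\chi G_\lambda\,(p_\lambda-\bar p).
$$
The derivatives of order $|\gamma|$ of $c_{2\lambda}-\bar c$ and of $p_\lambda-\bar p$ are $O(\Lambda^{-\mu}\lambda^{|\gamma|})$. Hence $\|r_\lambda\|_{j,\lambda}\lesssim\Lambda^{-\mu}\lambda^{-\nu}$, which completes (2). ∎
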